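# When Does Poisson Subsampling Stop Helping DP-SGD?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We locate the value of $\varepsilon$ at which Poisson subsampling becomes less private than deterministic batching for the Adaptive Batch Linear Queries (ABLQ) mechanism, which underlies DP-SGD. Chua et al. (2024a) proved that Poisson subsampling is better for small enough $\varepsilon$ and worse for large enough $\varepsilon$. We give an explicit formula for both thresholds. It is accurate up to absolute constant factors for every noise scale $\sigma$, number $T\ge2$ of steps per epoch, and number of epochs. Its relative error tends to zero, uniformly in the other parameters, as $T\to\infty$ or $\sigma\to0$. For one epoch and fixed $\sigma$, both thresholds equal
$$4\log T-\frac1{\sigma^2}+\frac{\log 12+o(1)}{2\sigma^2\log T}.$$
The same value separates shuffling from Poisson subsampling: Poisson accounting understates the privacy loss of shuffling at every $\varepsilon$ below it, and overstates it at every $\varepsilon$ above it.

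## 1 Introduction

DP-SGD (Abadi et al., 2016) trains a model using noisy sums of clipped gradients over mini-batches. Its privacy depends on how the batches are formed. One can read the data in a fixed order ($\mathcal D$), read it in a shuffled order ($\mathcal S$), or include each record in each batch independently ($\mathcal P$, for Poisson). Implementations often shuffle, while privacy accountants usually assume Poisson subsampling.

Write $\delta_{\mathcal B}(\varepsilon)$ for the privacy loss curve under sampler $\mathcal B$. For one epoch of $T$ steps, Chua et al. (2024a, Theorem 4.2) proved that there are $\varepsilon_0,\varepsilon_1$ such that $\delta_{\mathcal P}<\delta_{\mathcal D}$ below $\varepsilon_0$ and $\delta_{\mathcal P}>\delta_{\mathcal D}$ above $\varepsilon_1$. Tracing their proof gives an $\varepsilon_0$ smaller than $\log2$ and an $\varepsilon_1$ of order at least $\sqrt T(\log T+\sigma^{-2})$. They also exhibited numerical settings where $\delta_{\mathcal S}$ is much larger than $\delta_{\mathcal P}$. We ask:

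> *For which values of $\varepsilon$ is Poisson subsampling the most private of the three samplers?*

### 1.1 Our Contributions

**$\mathcal D$ vs $\mathcal P$.** Theorem 4.1 places both thresholds near an explicit value $\varepsilon^*$, for all $\sigma>0$, all $T\ge2$ and any number $m$ of epochs. The value $\varepsilon^*$ has order $m(\log T+\sigma^{-2})$. As $\sigma$ decreases from $\infty$ to $1/\sqrt{2\log T}$, it falls from $4m\log T$ to $m\log T$. For smaller $\sigma$ it equals $m/(2\sigma^2)$.

**$\mathcal S$ vs $\mathcal P$.** For fixed $\sigma$ and $m$, Theorem 4.2 orders all three curves at every $\varepsilon\ge0$ outside one window of width $o(1/\log T)$. In particular, for large $T$, every guarantee on the Poisson curve with $\delta\ge1/\mathrm{poly}(T)$ fails for the shuffled mechanism.

### 1.2 Technical Overview

**$\mathcal D$ vs $\mathcal P$.** Under Poisson subsampling, a large privacy loss comes from a few steps with large outputs. If there are $k$ such steps, the loss is close to that of $k$ Gaussian mechanisms, minus $k\log T$. Each $k$ gives a candidate crossing, and $\varepsilon^*$ is the earliest one. For one epoch and large $\sigma$, the candidate is about $\frac{k}{\sqrt k-1}\log T$, which is smallest at $k=4$. Most of the proof goes into bounding the other steps and excluding crossings at smaller $\varepsilon$.

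**$\mathcal S$ vs $\mathcal P$.** We prove that $\delta_{\mathcal S}(\varepsilon)\ge\delta_{\mathcal D}(\log(e^\varepsilon+T))$. This transfers the first comparison to shuffling once $\varepsilon$ reaches about $\log T$. For smaller $\varepsilon$, we show that the privacy loss under shuffling has both a larger variance and a heavier tail than under Poisson subsampling.

**Related work.** The closest result is Theorem 4.2 of Chua et al. (2024a). They conjectured that the deterministic and Poisson curves cross exactly once. We neither use nor prove that statement, and our bounds apply to every crossing. Chua et al. (2024b) extended the numerical comparison to several epochs, and Annamalai et al. (2026) measured the gap by auditing. The noise level $1/\sqrt{2\log T}$ also appears in the lower bounds of Ertan and van Dijk (2026). Dong and Özgür (2026) study the privacy cost of a random number of participations. To our knowledge, the crossing had not been located before.

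Several ingredients are borrowed. The pair of datasets used for shuffling is due to Chua et al. (2024a,b). Lemma A.3 is a variant of the moment bounds of Abadi et al. (2016) and Bun et al. (2018). The Gaussian limit of the Poisson privacy loss is as in Bu et al. (2020). Separating large summands from small ones is a classical method (Nagaev, 1979).

## 2 Differential Privacy

The hockey stick divergence is $D_{e^\varepsilon}(P\|Q)=\sup_\Gamma\{P(\Gamma)-e^\varepsilon Q(\Gamma)\}$. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $D_{e^\varepsilon}(\mathcal M(x)\|\mathcal M(x'))\le\delta$ for all adjacent $x,x'$. We use zero-out adjacency: one of the two datasets arises from the other by replacing a record with a symbol on which all queries vanish.

### 2.1 Adaptive Batch Linear Queries Mechanism

There are $bT$ records and $N=mT$ steps. At each step, $\mathrm{ABLQ}_{\mathcal B}$ adaptively chooses a query with values in the Euclidean unit ball. It releases the sum of the query over the current batch, plus $\mathcal N(0,\sigma^2I)$ noise.

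- $\mathcal D$ splits the records into $T$ batches of size $b$ and cycles through them $m$ times.
- $\mathcal S$ applies one uniformly random permutation and then runs $\mathcal D$. For $m>1$ this is called persistent shuffling.
- $\mathcal P$ includes each record in each batch independently with probability $q=1/T$.

The value $\delta_{\mathcal B}(\varepsilon)$ is the least $\delta$ for which the mechanism is $(\varepsilon,\delta)$-DP for all query methods.

### 2.2 Notation

Logarithms are natural and $x_+=\max\{x,0\}$. The variables $Z,Z_t$ are independent standard normals, with density $\phi$ and distribution function $\Phi$. Put
$$L=\log T,\qquad \mu=\frac1\sigma,\qquad \nu=\mu\sqrt m,\qquad a=\frac{\mu^2}{2L},\qquad \eta=1-a,\qquad \beta=\eta L=L-\frac{\mu^2}2 .$$

## 3 Dominating Pairs for $\mathrm{ABLQ}_{\mathcal B}$

We use three known descriptions of the privacy curves. They appear, up to changes of variables, in Section 3 of Chua et al. (2024a) for $m=1$ and in Section 3 of Chua et al. (2024b) for general $m$.

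**Deterministic batching.** The curve is that of the pair $(\mathcal N(\nu,1),\mathcal N(0,1))$; see also Balle and Wang (2018). Thus
$$\delta_{\mathcal D}(\varepsilon)=G(z(\varepsilon),\nu),\qquad z(\varepsilon)=\frac\varepsilon\nu-\frac\nu2,\qquad G(z,r)=\mathbb E\big(1-e^{-r(Z-z)}\big)_+ .\tag{1}$$

**Poisson subsampling.** Let $B=\mathcal N(-\mu^2/2,\mu^2)$, $B'=\mathcal N(\mu^2/2,\mu^2)$ and $A=(1-q)B+qB'$. Then $dB'=e^u\,dB$ and $dA=e^{f(u)}dB$, where $f(u)=\log(1-q+qe^u)$. The pair $P=A^{\otimes N}$, $Q=B^{\otimes N}$ is tightly dominating (Zhu et al., 2022). With $\ell=\sum_tf(u_t)$, this means that $\delta_{\mathcal P}=\max\{\delta^+,\delta^-\}$, where
$$\delta^+(\varepsilon)=\mathbb E_P(1-e^{\varepsilon-\ell})_+,\qquad \delta^-(\varepsilon)=\mathbb E_Q(1-e^{\varepsilon+\ell})_+ .\tag{2}$$
Under $P$, let $K\sim\mathrm{Bin}(N,q)$ count the coordinates drawn from $B'$. We will use repeatedly that $(1-q)^N\ge4^{-m}$.

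**Shuffling.** Let $X_t=e^{2\nu Z_t-2\nu^2}$ and $Y_t=e^{\nu Z_t-\nu^2/2}$. For every batch size,
$$\frac1T\,\mathbb E\Big(\sum_{t=1}^T(X_t-e^\varepsilon Y_t)\Big)_+\le\delta_{\mathcal S}(\varepsilon)\le\delta_{\mathcal D}(\varepsilon).\tag{3}$$
The left side is the divergence between $\frac1T\sum_t\mathcal N(2\nu e_t,I)$ and $\frac1T\sum_t\mathcal N(\nu e_t,I)$. The right inequality holds because permuting the input at random preserves any DP guarantee (Chua et al., 2024a, Appendix B).

## 4 Privacy Loss Comparisons

### 4.1 $\mathrm{ABLQ}_{\mathcal D}$ vs $\mathrm{ABLQ}_{\mathcal P}$

Throughout, an integer $k\ge1$ is paired with $s=\sqrt{k/m}$. Define
$$\varepsilon^{(k)}=m\Big(\frac{s^2}{s-1}\log T-\frac{s}{2\sigma^2}\Big)\quad(k>m),\qquad\qquad
\varepsilon^*=\begin{cases}\min_{k>m}\varepsilon^{(k)}&\text{if }a<1,\\ m/(2\sigma^2)&\text{if }a\ge1.\end{cases}$$

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that the following holds for all $\sigma>0$, $T\ge2$ and $m\ge1$. Let*
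$$\Delta=\begin{cases}Cm\big(T^{-c}+a/(1-a)^2\big)&\text{if }a\le1-L^{-2/5},\\ Cm\big(L^{4/5}+1/\sigma\big)&\text{otherwise.}\end{cases}$$

*(a) If $0\le\varepsilon\le\max\{c\varepsilon^*,\ \varepsilon^*-\Delta\}$, then $\delta_{\mathcal P}(\varepsilon)<\delta_{\mathcal D}(\varepsilon)$.*

*(b) If $\varepsilon\ge\varepsilon^*+\Delta$, then $\delta_{\mathcal P}(\varepsilon)>\delta_{\mathcal D}(\varepsilon)$.*

By Lemma A.2, $\varepsilon^*\ge m\max\{L,\mu^2/2\}$. Hence
$$\Delta/\varepsilon^*=O\big((\log T+\sigma^{-2})^{-1/5}\big).$$
When $a$ is bounded above by a constant less than $1$, the additive error is $O(1)$ per epoch.

For one epoch, $\varepsilon^*=4\log T-\sigma^{-2}$ as long as $a\le(3-\sqrt5)/4$. As $a$ increases further towards $1$, the minimizing $k$ moves through $5,6,7,\dots$.

The proof is in Appendix B. Its central object is the curve of $k$ Gaussian mechanisms with the loss shifted by $kL$. For independent $u_1,\dots,u_k\sim B'$, let
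$$g_k(x)=\mathbb E\big(1-e^{x-\sum_{i\le k}(u_i-L)}\big)_+=G(z_k(x),s\nu),\qquad z_k(x)=\frac{x+k\beta}{s\nu},$$
and let $g_0(x)=(1-e^x)_+$. Direct calculation gives
$$\nu\big(z_k(x)-z(x)\big)=m\Big(s\beta+\frac{\mu^2}2\Big)-\Big(1-\frac1s\Big)x .\tag{4}$$
For $k>m$, the right side equals $(1-1/s)(\varepsilon^{(k)}-x)$. Part (b) bounds $\delta_{\mathcal P}$ from below using one $g_k$. The main step of part (a) bounds it from above using all of them.

### 4.2 $\mathrm{ABLQ}_{\mathcal P}$ vs $\mathrm{ABLQ}_{\mathcal S}$

**Theorem 4.2.** *Fix $\sigma>0$, $m\ge1$ and $\kappa>0$, and let*
$$\varepsilon^\dagger=m\Big(4\log T-\frac1{\sigma^2}\Big)+\frac{1}{2\sigma^2\log T}\,\log\frac{(4m)!}{2m^{4m}} .$$
*For all sufficiently large $T$:*

*(a) If $0\le\varepsilon\le\varepsilon^\dagger-\kappa/\log T$, then $\delta_{\mathcal P}(\varepsilon)<\delta_{\mathcal S}(\varepsilon)\le\delta_{\mathcal D}(\varepsilon)$.*

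*(b) If $\varepsilon\ge\varepsilon^\dagger+\kappa/\log T$, then $\delta_{\mathcal S}(\varepsilon)\le\delta_{\mathcal D}(\varepsilon)<\delta_{\mathcal P}(\varepsilon)$.*

The proof is in Appendix C. The case $m=1$ shows that, for fixed $\sigma$, the error $\Delta=O(1/\log T)$ in Theorem 4.1 has the right order.

Near $\varepsilon^\dagger$, equation (1) gives $\delta_{\mathcal D}=\exp(-(8+o(1))m\sigma^2\log^2T)$. So a guarantee on the Poisson curve is valid for shuffling only when its $\delta$ is at most this superpolynomially small value.

## 5 Conclusion & Future Directions

We determined where Poisson subsampling loses its advantage over deterministic batching, and showed that for fixed noise it loses its advantage over shuffling at the same place.

The absolute constants in our proof are far too large for numerical use, and small explicit ones would be valuable. Theorem 4.2 fixes $\sigma$ and $m$ and reuses one permutation in all epochs. It would be natural to let these parameters vary with $T$, and to treat a fresh shuffle in each epoch.

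## A Auxiliary Statements

Set $a_0=10^{-5}$, $c_1=a_0/4$ and $R=mL/\nu$, so that $R^2=mL/(2a)$. Let $T_0$ be a sufficiently large absolute constant. We choose $T_0$ first, then $c\le c_1/10^4$ small, and then $C$ large. In Appendices A and B, the constants in $O(\cdot)$ are absolute and do not depend on $c$ or $C$.

We use two standard facts about an $r$-Lipschitz function $F$ of a standard Gaussian vector (Boucheron et al., 2013, Chapters 5 and 10).

- *Concentration:* $\mathbb Ee^{\alpha(F-\mathbb EF)}\le e^{\alpha^2r^2/2}$ for all real $\alpha$.
- *Isoperimetry:* if $\Pr[F\le t]\ge\Phi(x)$, then $\Pr[F\le t+ry]\ge\Phi(x+y)$ for all $y\ge0$. Hence $F$ has the law of $\tilde F(Z)$ for a nondecreasing $r$-Lipschitz function $\tilde F$.

**Lemma A.1.** *For every $r>0$:*

1. *Both $G(z,r)$ and $e^{z^2/2}G(z,r)$ decrease in $z$.*
2. *$G(z,r)\le G(z,sr)\le sG(z,r)$ for $s\ge1$.*
3. *$G(z-y,r)\le e^{(z+2)y}G(z,r)$ for $z,y\ge0$.*
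4. *$G(z,r)\ge\min\{1,r\}\,e^{-z_+^2}/300$.*
5. *$G(z,r)\sim r\phi(z)/z^2$ as $z\to\infty$ with $r$ fixed.*

*Proof.* We have
$$G(z,r)=\phi(z)\int_0^\infty(1-e^{-ry})\,e^{-zy-y^2/2}\,dy.\tag{5}$$
Items 1, 2 and 5 follow from (1), (5) and the concavity of $1-e^{-x}$.

For item 3, $-\partial_z\log G$ equals $z$ plus the mean of the density proportional to the integrand in (5). For $z\ge0$, that integrand is $ye^{-y^2/2}$ times a decreasing function, so the mean is at most $\sqrt{\pi/2}<2$. Also $G$ is log-concave in $z$, as a convolution of log-concave functions. So the bound $z+2$ on $-\partial\log G$ holds on all of $(-\infty,z]$.

For item 4, replace $z$ by $z_+$ and restrict (5) to $y\in[1,2]$. This gives $G\ge\frac12\min\{1,r\}\,\phi(z_++2)$. Now use $(z_++2)^2/2\le z_+^2+4$. ∎

**Lemma A.2.** *If $a<1$, then*
$$1\le4-2a-a^2\le\frac{\varepsilon^*}{mL}\le4-2a,\qquad 2\sqrt\eta\le\frac{\varepsilon^*-\nu^2/2}{mL}\le5\sqrt\eta ,$$
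*and every minimizing $k$ has $3/2\le s\le5/\sqrt\eta$.*

*Proof.* We have $\varepsilon^{(k)}/(mL)=a+\rho(s)$, where
$$\rho(s)=\eta(s+1)+\frac1{s-1}\ge2\eta+2\sqrt\eta .$$
Together with $\sqrt{1-a}\ge(1-a)(1+a/2)$, this gives the lower bounds. Every integer $s\ge2$ is admissible. Taking $s=2$ gives $\rho=3\eta+1$, and taking $s=1+\lceil\eta^{-1/2}\rceil$ gives $\rho\le5\sqrt\eta$. At a minimizer, therefore, $\eta s\le5\sqrt\eta$ and $1/(s-1)\le\eta+1\le2$. ∎

**Lemma A.3.** *Let $a\le a_0$, $T\ge T_0$ and $\alpha\ge1$. Put $\omega=\mu^2q^{3/2}$, so that $N\omega=\nu^2\sqrt q$.*

1. *If $\alpha f(u)\le u^2/(4\mu^2)$ for all $u>L/4$ in a set $U$, then $\mathbb E_B[e^{\alpha f};U]\le e^{2\alpha^2\omega}$.*
2. *$\mathbb E_Be^{-\alpha f}\le e^{4\alpha^2\omega}$.*

*Proof.* Write $u=\mu Z-\mu^2/2$ and $\bar f(u)=f(\min\{u,L/4\})$. Since $f$ is convex and $f'(L/4)\le q^{3/4}$, the function $\bar f$ is $\sqrt\omega$-Lipschitz in $Z$. Jensen's inequality gives $\mathbb E\bar f\le\mathbb Ef\le0$. Moreover,
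$$\mathbb E\big[e^{u^2/(4\mu^2)};u>\tfrac L4\big]\le\mathbb E\big[e^{Z^2/4};Z>\tfrac L{4\mu}\big]\le e^{-L^2/(64\mu^2)}\le\frac{128\mu^2}{L^2}\,T^{-1/(256a)}\le\omega .$$
By concentration,
$$\mathbb E[e^{\alpha f};U]\le e^{\alpha\mathbb E\bar f+\alpha^2\omega/2}+\omega,\tag{6}$$
which implies item 1.

Since $f(u)\le u_+$ and $L/4\ge4\mu^2$, we may apply (6) with $\alpha=1$ and $U=\mathbb R$. The left side is then $1$, so $-\mathbb E\bar f\le\omega/2-\log(1-\omega)\le3\omega$. Hence $\mathbb Ee^{-\alpha f}\le\mathbb Ee^{-\alpha\bar f}\le e^{3\alpha\omega+\alpha^2\omega/2}$. ∎

## B Proof of Theorem 4.1 ($\mathrm{ABLQ}_{\mathcal D}$ vs $\mathrm{ABLQ}_{\mathcal P}$)

### B.1 Small $\varepsilon$

For fixed $\varepsilon\ge0$, define the Gaussian curve as a function of the squared shift:
$$H(\tau)=\Phi\Big(-\frac\varepsilon{\sqrt\tau}+\frac{\sqrt\tau}2\Big)-e^\varepsilon\Phi\Big(-\frac\varepsilon{\sqrt\tau}-\frac{\sqrt\tau}2\Big),\qquad H(0)=0.$$
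Then $\delta_{\mathcal D}(\varepsilon)=H(\nu^2)$ and $H'(\tau)=\phi(\varepsilon/\sqrt\tau-\sqrt\tau/2)/(2\sqrt\tau)$.

**Proposition B.1.** *If $0\le\varepsilon\le\max\{\nu/4+\nu^2/8,\ \nu^2/2-2m\mu\}$, then $\delta_{\mathcal P}(\varepsilon)<\delta_{\mathcal D}(\varepsilon)$.*

*Proof.* Let $z=z(\varepsilon)$, and suppose first that $\varepsilon\le\nu/4+\nu^2/8$. Condition on which coordinates are drawn from $B'$. Joint convexity of the divergence gives $\delta_{\mathcal P}(\varepsilon)\le\mathbb EH(\mu^2K)$.

By Jensen's inequality, $\sinh(x)/x\ge\frac12\int_{-1/2}^1e^{tx}dt\ge\frac34e^{x/4}$. Using (5), and then Jensen's inequality again,
$$\frac{H(\nu^2)}{\phi(z)}=\int_0^\infty2\sinh\Big(\frac{\nu y}2\Big)e^{-\varepsilon y/\nu-y^2/2}dy\ge\frac{3\nu}4\int_0^\infty ye^{-y/4-y^2/2}dy\ge\frac{3\nu}4e^{-\sqrt{\pi/2}/4}>\frac\nu2 .$$
So $H(\nu^2)>\nu^2H'(\nu^2)$. That is, the tangent to $H$ at $\nu^2$ is strictly positive at $0$.

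The sign of $H''(\tau)$ is that of $4\varepsilon^2-4\tau-\tau^2$. Hence $H$ is convex on some interval $[0,\tau_0]$ and concave afterwards. Positivity of the tangent at $0$ forces $\nu^2>\tau_0$. The tangent therefore lies above $H$ on $[\tau_0,\infty)$, and by convexity also on $[0,\tau_0]$. Since $\mathbb E[\mu^2K]=\nu^2$ and $\Pr[K=0]>0$, we get $\mathbb EH(\mu^2K)<H(\nu^2)$.

Suppose next that $\varepsilon\le\nu^2/2-2m\mu$, which means $z\le-2\sqrt m$. We have $z+\nu\ge0$ and $\varepsilon-(z+\nu)^2/2=-z^2/2$. The bound $\Phi(-x)\le\frac12e^{-x^2/2}$ for $x\ge0$ gives
$$1-\delta_{\mathcal D}(\varepsilon)=\Phi(z)+e^\varepsilon\Phi(-z-\nu)\le e^{-z^2/2}\le e^{-2m}<\Pr[K=0]\le1-\delta_{\mathcal P}(\varepsilon).\qquad∎$$

**Proposition B.2.** *For each $T\ge2$ there is $c_T>0$ such that $\delta_{\mathcal P}(\varepsilon)<\delta_{\mathcal D}(\varepsilon)$ for all $\sigma$, all $m$ and all $0\le\varepsilon\le c_Tm$.*

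*Proof.* By Proposition B.1, it suffices to treat $\mu\le\mu_T$ for some small $\mu_T>0$.

Let $y_t=f(u_t)-\log(1-q)\ge0$. By Cauchy–Schwarz, $f'(u_t)^2=(\int_0^{y_t}e^{-x}dx)^2\le y_t/2$. View $\ell$ under $Q$ as a function of a standard Gaussian vector. Then
$$\|\nabla\ell\|^2\le\tfrac12\mu^2(\ell+m\log4).$$
So $F=\min\{\ell,m/10\}$ is $r$-Lipschitz with $r^2=3\nu^2/4$.

We now use the sign-change argument of Karlin and Novikoff (1963). Take $\tilde F$ from isoperimetry. The function $e^{\tilde F(x)}-e^{rx-r^2/2}$ changes sign at most once, from positive to negative. Its Gaussian mean is at most $0$, so its Gaussian integral over every upper half-line is at most $0$. Apply this to the half-line $\{e^{\tilde F}>\gamma\}$, and use $\mathbb E_Q(e^\ell-e^F)\le P(\ell>m/10)$. For every $\gamma>0$ we obtain
$$\mathbb E_Q(e^\ell-\gamma)_+\le\mathbb E(e^{rZ-r^2/2}-\gamma)_++P(\ell>m/10).$$
Take $\gamma=e^{\pm\varepsilon}$. Since $\mathbb E(1-e^\varepsilon W)_+=1-e^\varepsilon+e^\varepsilon\mathbb E(W-e^{-\varepsilon})_+$ whenever $\mathbb EW=1$, it follows that
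$$\delta_{\mathcal P}(\varepsilon)\le H(3\nu^2/4)+e^\varepsilon P(\ell>m/10).$$

Under $P$ we have $\ell\le\sum_t(u_t)_+\le N\mu^2/2+\mu\sum_t|Z_t|$. If $\mu^2\le1/(10T)$, a union bound over signs gives
$$P(\ell>m/10)\le2^{mT}e^{-m/(800T\mu^2)} .$$
Integrating $H'$ gives
$$H(\nu^2)-H(3\nu^2/4)\ge\frac\mu{21}\,e^{-\varepsilon^2/\nu^2-\nu^2/8}.$$
For $\varepsilon\le m/(40\sqrt T)$, the ratio of $e^\varepsilon P(\ell>m/10)$ to this difference is at most
$$\frac{21}\mu\exp\Big(m\Big(1+T+\frac{\mu^2}8-\frac1{1600T\mu^2}\Big)\Big).$$
This is below $1$ for all $m\ge1$ once $\mu_T$ is small enough. ∎

**Proposition B.3.** *If $T\ge T_0$, $a\le a_0$ and $\nu/4+\nu^2/8\le\varepsilon\le c_1mL$, then*
$$\delta_{\mathcal P}(\varepsilon)<\min\{1,\nu\}\,e^{-\varepsilon^2/\nu^2}/300\le\delta_{\mathcal D}(\varepsilon).$$

*Proof.* The second inequality follows from Lemma A.1(4). For the first, let $\lambda=300+300/\nu+2\varepsilon/\nu^2$. Then
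$$\lambda\mu^2/L\le600a_0+300/\sqrt L+2c_1\le1/32 .$$
Since $f(u)\le u_+$, Lemma A.3(1) applies with $\alpha=\lambda+1\le2\lambda$ and $U=\mathbb R$. Together with Lemma A.3(2), it bounds both $\mathbb E_Pe^{\lambda\ell}$ and $\mathbb E_Qe^{-\lambda\ell}$ by $\exp(8\lambda^2\nu^2\sqrt q)$. This is at most $e^{\lambda\varepsilon/2}$, because $\lambda\nu^2\le2402\varepsilon$ and $T\ge T_0$. Finally, $(1-e^{-x})_+\le e^{\lambda x}/\lambda$ and (2) give $\delta_{\mathcal P}(\varepsilon)\le e^{-\lambda\varepsilon/2}/\lambda$, which implies the claim. ∎

### B.2 Counting large steps

In this subsection $T\ge T_0$ and $a<1$, so $R\ge1$. Put
$$\lambda=\frac{64L}{c_1\mu^2}=\frac{64R}{c_1\nu},\qquad h=\begin{cases}c_1L/10^4&\text{if }a\le a_0,\\0&\text{if }a>a_0.\end{cases}$$
Call step $t$ *large* if $u_t>L+h$. Write $\delta^+(\varepsilon)=\sum_{k=0}^NJ_k$, where $J_k$ is the contribution to (2) of outcomes with exactly $k$ large steps. Let $V_k$ be the sum of $f$ over $N-k$ independent samples from $A$. Let $\Gamma_k$ be the event that none of these samples is large.

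At a large step, $e^{f(u)}\le qe^u(1+e^{-h})$. So there $f(u)\le u-L+e^{-h}$ and $dA\le q(1+e^{-h})\,dB'$. Therefore
$$J_k\le\binom Nk\big(q(1+e^{-h})\big)^k\ \mathbb E\big[g_k(\varepsilon-ke^{-h}-V_k);\Gamma_k\big].\tag{7}$$

**Lemma B.4.** *For all $k$, $\ \mathbb E[e^{\lambda(V_k)_+};\Gamma_k]\le\exp\big(O(m+\sqrt qR^2)\big)$.*

*Proof.* Let $\alpha=\lambda+1\le2\lambda$ and $M=\mathbb E_B[e^{\alpha f};u\le L+h]$. The expectation is at most $1+\max\{1,M\}^N$.

If $a\le a_0$, then $\alpha f(u)\le2\lambda(h+1)\le L^2/(64\mu^2)$ for $u\le L+h$. Lemma A.3(1) gives $N\log M\le8\lambda^2\nu^2\sqrt q=O(\sqrt qR^2)$.

If $a>a_0$, then $\alpha=O(1)$. For $u\le L$, convexity gives $e^{\alpha f}\le(1+qe^u)^\alpha\le1+2^\alpha qe^u$. Hence $N\log M\le2^\alpha m$. ∎

**Lemma B.5.** *Let $c_1mL\le\varepsilon\le4mL$, and let $\theta\in(0,1]$ satisfy $e^{-h}\le\theta\beta/2$. Put $d=c_1\theta R/2$ and $\zeta=z(\varepsilon)+d$, and suppose $\zeta\ge0$. Let $\mathcal K\subseteq\{0,\dots,N\}$ be such that $\varepsilon\le(1-\theta)\varepsilon^{(k)}$ for all $k\in\mathcal K$ with $k>m$. Then*
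$$\sum_{k\in\mathcal K}J_k\le\exp\big(O(m+\sqrt qR^2)\big)\,G(\zeta,\nu).$$

*Proof.* Let $k\in\mathcal K$ with $k\ge1$, and let $x\in[\varepsilon/2,\varepsilon]$. By (4) and the hypothesis on $h$,
$$\nu\big(z_k(x-ke^{-h})-z(x)\big)\ge\Big(1-\frac\theta2\Big)m\Big(s\beta+\frac{\mu^2}2\Big)-\Big(1-\frac1s\Big)x .$$
If $s>1$, then $(1-1/s)x\le(1-\theta)m(s\beta+\mu^2/2)$, so the right side is at least $\theta mL/2$. If $s\le1$, it is at least $smL/2+(1-s)\varepsilon/2\ge c_1mL/2$. In both cases,
$$z_k(x-ke^{-h})\ge z(x)+d.\tag{8}$$

We claim that for all $k\in\mathcal K$ and all real $v$,
$$g_k(\varepsilon-ke^{-h}-v)\le2^ke^{\lambda v_+}G(\zeta,\nu).\tag{9}$$
Note that $\zeta\le5R$, so $(\zeta+2)/\nu\le\lambda/2$.

Suppose $v\le\varepsilon/2$. For $k=0$ the left side of (9) vanishes. For $k\ge1$, apply (8) at $x=\varepsilon-v_+$. By Lemma A.1(1,2), the left side is at most $\max\{1,s\}\,G(\zeta-v_+/\nu,\nu)$. Lemma A.1(3) then gives (9).

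Suppose $v>\varepsilon/2$. Then $\lambda v\ge32R^2$. Lemma A.1(4) and $1/\nu\le R$ give $G(\zeta,\nu)\ge e^{-32R^2}$. So the right side of (9) is at least $1$.

Substitute (9) into (7), and use Lemma B.4 and $\sum_k\binom Nk(4q)^k\le e^{4m}$. ∎

**Proposition B.6.** *Let $T\ge T_0$, $\eta\ge L^{-2/5}$, $c_1mL\le\varepsilon\le\varepsilon^*-\Delta$ and $z(\varepsilon)\ge-2\sqrt m$. With $\theta=1-\varepsilon/\varepsilon^*$,*
$$\delta_{\mathcal P}(\varepsilon)\le\tfrac12\exp\big(-c_1^2\theta\sqrt\eta R^2/256\big)\,\delta_{\mathcal D}(\varepsilon).$$

*Proof.* Since $\ell\ge-m\log4\ge-\varepsilon$, we have $\delta^-(\varepsilon)=0$. By Lemma A.2,
$$\theta\ge\frac C{4L}\Big(T^{-c}+\frac a{\eta^2}\Big).\tag{10}$$
For large $C$ this implies $e^{-h}\le\theta\beta/2$: use the first term when $a\le a_0$ and the second otherwise.

Let $z=z(\varepsilon)$, and take $d,\zeta$ as in Lemma B.5. Lemma A.2 gives $z\ge(2\sqrt\eta-4\theta)R$.

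- If $\theta\le\sqrt\eta/4$, then $z\ge\sqrt\eta R$. So $\zeta^2-z^2\ge2zd\ge c_1\theta\sqrt\eta R^2$.
- If $\theta>\sqrt\eta/4$, then $d\ge c_1\sqrt\eta R/8\ge4\sqrt m$, because $\eta R^2\ge mL^{3/5}/2$. So $\zeta\ge z_++d/2$, and $\zeta^2-z_+^2\ge d^2/4\ge c_1^2\theta\sqrt\eta R^2/64$.

In both cases $\zeta\ge z_+$, and Lemma A.1(1) gives
$$G(\zeta,\nu)\le\exp\big(-c_1^2\theta\sqrt\eta R^2/128\big)\,\delta_{\mathcal D}(\varepsilon).$$
Apply Lemma B.5 with $\mathcal K=\{0,\dots,N\}$. By (10), $\theta\sqrt\eta R^2\ge Cm/8$ and $\theta\sqrt\eta\ge CT^{-c}L^{-6/5}/4\ge C\sqrt q/4$. For large $C$, half of the exponent above therefore exceeds $O(m+\sqrt qR^2)+\log2$ in absolute value. ∎

### B.3 A lower bound on $\delta_{\mathcal P}$

**Proposition B.7.** *Let $2m\le k\le N$. Let $y=2m$; if $a\le a_0$ and $T\ge T_0$, one may instead take $y=m\sqrt L\,T^{-1/4}$. Put $z=z(\varepsilon)$ and $w=z-z_k(\varepsilon+y)$. If $z>0$ and $z\min\{z,w\}\ge4ms^3$, then $\delta_{\mathcal P}(\varepsilon)>\delta_{\mathcal D}(\varepsilon)$.*

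*Proof.* Condition on $K=k$, and let $V$ be the sum of $f$ over the $N-k$ coordinates drawn from $B$. Always $V\ge-2m$. For the other choice of $y$, Lemma A.3(2) with $\alpha=T^{1/4}/\sqrt L$ gives $\Pr[V<-y]\le e^{8am-m}\le1/2$.

On the other $k$ coordinates use $f(u)\ge u-L$. Independence gives
$$\delta^+(\varepsilon)\ge\tfrac12\Pr[K=k]\,g_k(\varepsilon+y).$$
Since $\binom Nk\ge(N/k)^k$ and $s\ge\sqrt2$, we have $\frac12\Pr[K=k]\ge\frac12s^{-2ms^2}4^{-m}>e^{-2ms^3}$. By Lemma A.1(1,2),
$$g_k(\varepsilon+y)\ge G((z-w)_+,\nu)\ge e^{z\min\{z,w\}/2}\,G(z,\nu)\ge e^{2ms^3}\delta_{\mathcal D}(\varepsilon).\qquad∎$$

### B.4 Completing the proof

*Proof of Theorem 4.1(a).* For $T\ge T_0$, Propositions B.1 and B.3 cover $[0,c_1mL]$. Indeed, when $a>a_0$ we have $c_1mL\le\nu^2/8$, so Proposition B.1 alone suffices. Proposition B.2 handles the finitely many $T<T_0$. Since $\varepsilon^*\le\max\{4mL,\nu^2/2\}$, the three propositions cover $[0,c\varepsilon^*]$ for a small absolute $c$.

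Now let $0\le\varepsilon\le\varepsilon^*-\Delta$. There are three cases.

- If $\eta<L^{-2/5}$, then $\varepsilon^*\le\nu^2/2+5mL^{4/5}$ by Lemma A.2 and the definition of $\varepsilon^*$. So $\varepsilon\le\nu^2/2-2m\mu$, and Proposition B.1 applies.
- If $\eta\ge L^{-2/5}$ and $T<T_0$, the range is empty for large $C$.
- If $\eta\ge L^{-2/5}$ and $T\ge T_0$, we may assume $\varepsilon\ge c_1mL$. Use Proposition B.1 when $z(\varepsilon)\le-2\sqrt m$, and Proposition B.6 otherwise. ∎

*Proof of Theorem 4.1(b).* We verify the hypothesis of Proposition B.7. Since $\varepsilon^*\ge\nu^2/2$, we have $\nu z\ge\Delta$.

Suppose first that $T\ge T_0$ and $\eta\ge L^{-2/5}$. Take a minimizing $k$. Lemma A.2 gives $2m\le k\le N$ and $z\ge2\sqrt\eta R$. We can choose $y=O(m(T^{-1/5}+a))$, so $y\le\Delta/12$. By (4),
$$\nu w=(1-1/s)(\varepsilon-\varepsilon^*)-y/s\ge\Delta/4 .$$
Using $R/\nu=1/(2a)$ and $s\le5/\sqrt\eta$, we get for $C\ge2000$ that
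$$z\min\{z,w\}\ge\frac{\sqrt\eta\,\Delta}{4a}\ge\frac{Cm}{4\eta^{3/2}}\ge4ms^3 .$$

In all other cases take $y=2m$. By (4),
$$\nu w=(1-1/s)\nu z-mb_s,\qquad\text{where } b_s=s\beta+(\mu^2/2+2)/s .$$
It suffices to have $\nu z\ge m\max\{8b_s,\,6\mu s^{3/2}\}$, because then $w\ge z/8$ and $z^2\ge36ms^3$.

- If $T<T_0$ or $a\ge2$, take $s=\sqrt2$. Then $b_s=\sqrt2(L-\mu^2/4+1)$ is bounded above by an absolute constant. So the maximum is $O(1+\mu)$.
- If $T\ge T_0$ and $1-L^{-2/5}<a<2$, take $s=\lceil L^{1/5}\rceil$. Since $\beta\le L^{3/5}$ and $\mu^2\le4L$, the maximum is $O(L^{4/5})$.

In both cases the maximum is at most $\Delta/m$ for large $C$. ∎

## C Proof of Theorem 4.2 ($\mathrm{ABLQ}_{\mathcal P}$ vs $\mathrm{ABLQ}_{\mathcal S}$)

Here $\sigma$ and $m$ are fixed, $T\to\infty$, and implied constants may depend on the fixed parameters. Thus $a\le a_0$ eventually, and $R=\Theta(L)$.

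We have $|f|\le2q|e^u-1|$ and $|f-q(e^u-1)|\le q^2(e^u-1)^2$. So under either $A$ or $B$,
$$\mathbb Ef=O(q^2),\qquad\mathbb Ef^2=(e^{\mu^2}-1+o(1))\,q^2,\qquad\mathbb E|f|^3=O(q^3).\tag{11}$$

**Proposition C.1.** *Let $\varepsilon=m(4L-\mu^2)+\tau/L$. Uniformly for $\tau$ in a bounded set,*
$$\frac{\delta_{\mathcal P}(\varepsilon)}{\delta_{\mathcal D}(\varepsilon)}\to\frac{2m^{4m}}{(4m)!}\,e^{2\tau/\mu^2}.$$

*Proof.* As before, $\delta^-(\varepsilon)=0$. We have $\varepsilon^{(k)}\ge m\beta s^2/(s-1)$. The function $s^2/(s-1)$ decreases to its minimum $4$ at $s=2$ and then increases. So there is a fixed $\theta>0$ such that, for large $T$, $\varepsilon\le(1-\theta)\varepsilon^{(k)}$ for all $k>m$ other than $4m$. Lemmas B.5 and A.1(1) give $\sum_{k\ne4m}J_k=o(\delta_{\mathcal D}(\varepsilon))$.

Now let $k=4m$. By (4), $z_k(\varepsilon)=z(\varepsilon)-\tau/(2\nu L)$. Also $z(\varepsilon)\sim4mL/\nu$. Lemma A.1(5) gives
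$$\frac{g_k(\varepsilon+y)}{\delta_{\mathcal D}(\varepsilon)}\to2e^{2\tau/\mu^2}\quad\text{uniformly for }|y|\le2L^{-2}.\tag{12}$$
Moreover, $\binom Nkq^k\to m^k/k!$ and $ke^{-h}=o(L^{-2})$. The event $\Gamma_k\cap\{|V_k|\le L^{-2}\}$ has probability $1-o(1)$, by a union bound, (11) and Chebyshev's inequality.

For the upper bound on $J_k$, use (7). Lemma A.1(3) and (12) give
$$g_k(\varepsilon-ke^{-h}-V_k)\le O(1)\,e^{\lambda(V_k)_+/2}\,\delta_{\mathcal D}(\varepsilon),$$
with $\lambda$ as in Section B.2. By Cauchy–Schwarz and Lemma B.4, the event $|V_k|>L^{-2}$ contributes $o(\delta_{\mathcal D}(\varepsilon))$. On its complement, (12) applies.

For the lower bound, use $dA\ge q\,dB'$ and $f(u)\ge u-L$. With independent $u_1,\dots,u_k\sim B'$,
$$J_k\ge(1-o(1))\binom Nkq^k\ \mathbb E\Big[\big(1-e^{\varepsilon+L^{-2}-\sum_i(u_i-L)}\big)_+;\ \min_iu_i>L+h\Big].$$
The positive part depends only on the sample mean $\bar u$, and it vanishes unless $\bar u\ge2L-O(1)$. The event $\max_i|u_i-\bar u|\le L/2$ is independent of $\bar u$ and has probability $1-o(1)$. Together these two conditions imply $\min_iu_i>L+h$. So the expectation is $(1-o(1))\,g_k(\varepsilon+L^{-2})$, and (12) finishes the proof. ∎

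**Proposition C.2.** *For all parameters and all $\varepsilon\ge0$, $\ \delta_{\mathcal S}(\varepsilon)\ge\delta_{\mathcal D}(\log(e^\varepsilon+T))$.*

*Proof.* By (3), symmetry and Jensen's inequality,
$$\delta_{\mathcal S}(\varepsilon)\ge\mathbb E\Big[X_1\Big(1-e^\varepsilon\frac{\sum_tY_t}{\sum_tX_t}\Big)_+\Big]\ge\mathbb E\Big(X_1-e^\varepsilon\sum_tY_t\Big)_+\ge\mathbb E\big(X_1-e^\varepsilon Y_1-e^\varepsilon T\big)_+ .$$
We have $X_1=e^{-\nu^2}Y_1^2$. So on the event $X_1\ge(e^\varepsilon+T)Y_1$ we have $Y_1\ge e^\varepsilon$, and hence $e^\varepsilon T\le TY_1$. The last expectation is therefore at least $\mathbb E(X_1-(e^\varepsilon+T)Y_1)_+$. This equals $D_{e^\varepsilon+T}(\mathcal N(2\nu,1)\|\mathcal N(\nu,1))$. ∎

The next proof uses the moderate deviation theorem (Dembo and Zeitouni, 1998, Theorem 3.7.1). Consider a sum of $T$ i.i.d. bounded centered variables with variance $v>0$. If $\xi\to\infty$ and $\xi=o(\sqrt T)$, the sum exceeds $\xi\sqrt T$ with probability $\exp(-(1+o(1))\xi^2/(2v))$.

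**Proposition C.3.** *Let $\varepsilon=\varepsilon_T\ge0$ satisfy $\varepsilon/L\to x<1$ along a sequence $T\to\infty$. Then $\delta_{\mathcal P}(\varepsilon)<\delta_{\mathcal S}(\varepsilon)$ for all large $T$ in the sequence.*

*Proof.* Let $\Lambda$ denote either $\ell$ under $P$ or $-\ell$ under $Q$. Put $\xi=\varepsilon\sqrt T$ and
$$v_{\mathcal P}=m(e^{\mu^2}-1),\qquad v_{\mathcal S}=\mathrm{Var}(X_1-Y_1)=(e^{\nu^2}-1)+(e^{2\nu^2}-1)^2>v_{\mathcal P}.$$
Passing to subsequences, we may assume that $\xi$ converges in $[0,\infty]$.

**Bounded $\xi$.** Let $\xi\to\xi_0<\infty$. By (2), $\sqrt T\delta^\pm(\varepsilon)\le\mathbb E(\sqrt T\Lambda-\xi)_+$. By (11) and Lyapunov's central limit theorem, $\sqrt T\Lambda$ converges in law to $\mathcal N(0,v_{\mathcal P})$, with bounded second moments. So this upper bound tends to $\mathbb E(\sqrt{v_{\mathcal P}}Z-\xi_0)_+$. On the other hand, (3), the central limit theorem and Fatou's lemma give
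$$\liminf\sqrt T\,\delta_{\mathcal S}(\varepsilon)\ge\mathbb E(\sqrt{v_{\mathcal S}}Z-\xi_0)_+,$$
which is strictly larger.

**Unbounded $\xi$.** Let $\xi\to\infty$. Passing to a further subsequence, $T(e^\varepsilon-1)=T^{r+o(1)}$ for some $r\in[1/2,2)$. Then $x=(r-1)_+\le r/2$. Fix constants with $r/2<\vartheta'<\vartheta<\min\{r,1\}$.

Jensen's inequality in (3) gives
$$\delta_{\mathcal S}(\varepsilon)\ge\tfrac1T\,\mathbb E\big(X_1-e^\varepsilon Y_1-T(e^\varepsilon-1)\big)_+ .$$
If $Y_1\ge T^{\vartheta'}$, then $X_1-e^\varepsilon Y_1\ge T^{2\vartheta'-o(1)}$, so the integrand exceeds $1$. Hence
$$\delta_{\mathcal S}(\varepsilon)\ge\exp\big(-(\vartheta'^2+o(1))L^2/(2\nu^2)\big).\tag{13}$$

Under $P$ or $Q$, the event $\max_tu_t>\vartheta L$ has probability at most $\exp(-(\vartheta^2-o(1))L^2/(2\mu^2))$. This is $o(\delta_{\mathcal S}(\varepsilon))$ by (13). Outside this event, $|f(u_t)|\le2T^{\vartheta-1}$ for all $t$.

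Let $\alpha>0$ satisfy $\alpha T^{\vartheta-1}\to0$. Taylor expansion gives
$$\mathbb E[e^{\pm\alpha f};u\le\vartheta L]\le1\pm\alpha\mathbb Ef+(1+o(1))\alpha^2\mathbb Ef^2/2 .$$
Here the restriction on $u$ can be dropped on the right, because the quadratic bound is nonnegative everywhere. Using (11) and $(1-e^{-y})_+\le e^{\alpha y}/\alpha$, we obtain
$$\delta_{\mathcal P}(\varepsilon)\le o(\delta_{\mathcal S}(\varepsilon))+\frac2\alpha\exp\Big(-\alpha\varepsilon+(1+o(1))\frac{\alpha^2v_{\mathcal P}}{2T}\Big).\tag{14}$$

*Case $r>1/2$.* Take $\alpha=L^3/\varepsilon$. Since $\varepsilon\ge T^{\min\{r,1\}-1-o(1)}$, both $\alpha T^{\vartheta-1}$ and $\alpha^2/T$ tend to $0$. The last term of (14) is then $O(e^{-L^3})$, which is $o(\delta_{\mathcal S}(\varepsilon))$ by (13).

*Case $r=1/2$.* Here $\xi=T^{o(1)}$ and $\vartheta<1/2$, so we may take $\alpha=\xi\sqrt T/v_{\mathcal P}$. The last term of (14) is at most
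$$T^{-1/2}\exp\big(-(1-o(1))\xi^2/(2v_{\mathcal P})\big).\tag{15}$$
Fix a finite partition of $\mathbb R$, and let $\bar X_t,\bar Y_t$ be the conditional expectations of $X_t,Y_t$ given the cell containing $Z_t$. Choose the partition fine enough that $v=\mathrm{Var}(\bar X_1-\bar Y_1)>v_{\mathcal P}$. Then choose $\gamma>0$ with $(1+2\gamma)^2/v<1/v_{\mathcal P}$.

By Jensen's inequality, the lower bound in (3) still holds with $\bar X_t,\bar Y_t$ in place of $X_t,Y_t$. For large $T$, the sum $\sum_t(\bar X_t-e^\varepsilon\bar Y_t)$ is at least $\sqrt T$ whenever
$$\sum_t(\bar X_t-\bar Y_t)\ge(1+2\gamma)\xi\sqrt T\qquad\text{and}\qquad\sum_t\bar Y_t\le(1+\gamma)T .$$
The second condition fails with probability $e^{-\Omega(T)}$ by Hoeffding's inequality. The moderate deviation theorem, applied to the first, gives
$$\delta_{\mathcal S}(\varepsilon)\ge T^{-1/2}\exp\big(-(1+o(1))(1+2\gamma)^2\xi^2/(2v)\big).$$
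So (15) is $o(\delta_{\mathcal S}(\varepsilon))$ as well. ∎

*Proof of Theorem 4.2.* By Lemma A.2, $\varepsilon^*=m(4L-\mu^2)+O(1/L)$. Also $\Delta=O(1/L)$. The limit in Proposition C.1 is strictly increasing in $\tau$, and it equals $1$ exactly when $\varepsilon=\varepsilon^\dagger$. Part (b) now follows from Proposition C.1, Theorem 4.1(b) and (3).

Suppose part (a) fails at $\varepsilon=\varepsilon_T$ for infinitely many $T$. Pass to a subsequence with $\varepsilon/L\to x\in[0,4m]$. Proposition C.3 excludes $x<1$. For $x\ge1$, put $y=\log(1+e^{L-\varepsilon})=o(L)$. Proposition C.2 and Lemma A.1(3) give
$$\delta_{\mathcal S}(\varepsilon)\ge e^{-O(Ly)}\,\delta_{\mathcal D}(\varepsilon).\tag{16}$$

If $1\le x<4m$, then $\delta_{\mathcal P}(\varepsilon)\le e^{-\Omega(L^2)}\delta_{\mathcal D}(\varepsilon)$. For $\varepsilon\ge c_1mL$ this is Proposition B.6. For smaller $\varepsilon$ it follows from Proposition B.3, since $\delta_{\mathcal D}(\varepsilon)=\exp(-(1+o(1))\varepsilon^2/(2\nu^2))$. As $Ly=o(L^2)$, (16) gives $\delta_{\mathcal P}(\varepsilon)<\delta_{\mathcal S}(\varepsilon)$ for large $T$, a contradiction.

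If $x=4m$, then $y\le1/T$ for large $T$, so (3) and (16) give $\delta_{\mathcal S}(\varepsilon)/\delta_{\mathcal D}(\varepsilon)\to1$. But $\limsup\delta_{\mathcal P}(\varepsilon)/\delta_{\mathcal D}(\varepsilon)<1$, by Proposition B.6 when $\varepsilon\le\varepsilon^*-\Delta$ and by Proposition C.1 otherwise. This is again a contradiction. ∎
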